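# Minimax-Optimal Client Sampling for Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling clients by the norms of their updates minimizes the variance of one round among independent samplings. We ask what is optimal for a whole training run with $T$ rounds and $K$ uploads. For convex losses we answer this up to logarithmic factors in the two budgets, without Lipschitz, smoothness or similarity assumptions. The answer is an explicit allocation formula that depends only on how each client's loss grows around the solution. One norm-based method attains the formula for all growth profiles simultaneously, without knowing the profile. Conversely, for every profile in which clients come in equal pairs, no protocol does better in high dimension, even with arbitrary local computation, arbitrary message encodings and extensive side information. As a consequence, about $\sqrt n$ uploads per round match full participation of $n$ clients, and this number is necessary. This proves a convex minimax form of a conjecture of Chen, Horváth and Richtárik.

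## 1 Introduction

We study the federated learning (FL) problem

$$\min_{x\in X}\Big[f(x):=\sum_{i=1}^n f_i(x)\Big].\tag{1}$$

Here $X\subset\mathbb R^d$ is compact and convex with diameter at most $R$. Client $i$ holds a convex function $f_i:\mathbb R^d\to\mathbb R$, into which its weight is absorbed. We write $x^\star$ for a minimizer and $f^\star=f(x^\star)$. In each *round* the master broadcasts, all clients compute, and some clients make an *upload* of $O(1)$ vectors. We count rounds and uploads. Broadcasts and local computation are not charged.

### 1.1 Motivation: From the Best Round to the Best Training Run

Chen, Horváth and Richtárik (2022) proposed optimal client sampling (OCS), in which a client uploads with probability proportional to the norm of its update, truncated at one. Their work leaves two questions open.

**What is the best use of an upload budget?** OCS is optimal for a one-round criterion. Its convergence bounds involve improvement factors that depend on the unknown trajectory, so they do not identify the best achievable error.

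**How many clients match full participation?** Based on experiments, they conjectured that $O(\sqrt n)$ clients per round suffice.

Finite-sum theory answers analogous questions when all losses share a known global regularity constant. Norm-based sampling is meant for a different situation, in which the clients are very unequal and nobody knows in advance which ones matter.

### 1.2 Contributions

A *profile* is a list $(s_i,\omega_i)_{i\le n}$, where $s_i\ge0$ and $\omega_i:[0,\infty)\to[0,\infty)$ is convex with $\omega_i(0)=0$. Problem (1) *has* this profile if, for some minimizer $x^\star$ and vectors $c_i$ with $\|c_i\|\le s_i$,

$$f_i(x^\star+v)\le f_i(x^\star)+\langle c_i,v\rangle+\omega_i(\|v\|)\qquad\text{for all }i\text{ and }v.\tag{2}$$

Every convex problem has a profile. For integers $T,K\ge1$, define

$$\mathcal E(T,K):=\min_{\substack{k\in\mathbb N_0^n\\ \sum_i k_i\le K}}\left\{\sum_{i=1}^n\omega_i\!\left(\frac RT+\frac{R}{\sqrt{K(1+k_i)}}\right)+\frac R{\sqrt K}\sum_{i:\,k_i=0}s_i\right\}.\tag{3}$$

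One can read $k_i$ as the number of uploads reserved for client $i$. Clients with $k_i=0$ are only sampled.

- We give a method that reaches error $\mathcal E(T,K)$ with $\tilde O(T)$ rounds and $\tilde O(K)$ uploads, *without knowing the profile or the allocation* (Theorem 5). The master uses only sums of messages.
- We prove a *matching lower bound for each paired profile*. It holds for arbitrary protocols, with no oracle or linear-span assumption (Theorem 7).
- We show that *$\sqrt n$ uploads per round match full participation*, and that fewer do not in general (Corollary 9).
- For unequal Lipschitz constants we obtain a *two-thirds power law*. It improves polynomially on the $K^{-1/2}$ rate of importance sampling, even when most clients never upload (Corollary 10).

### 1.3 Organization of the Paper

Section 2 presents the method and Section 3 states the guarantees. Section 4 discusses earlier work, and Section 5 concludes. Proofs of the lemmas and theorems are in Appendices A–C.

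## 2 Client Sampling with a Price on Uploads

The best allocation in (3) depends on $x^\star$, so it cannot be computed beforehand. Instead, the master announces a price $\lambda>0$. Each client replaces its loss by a convex majorant that may be sharply curved only where it lies far above the loss. The height of the majorant above the loss, in units of $\lambda$, determines how often the client communicates.

### 2.1 Surrogate Losses

Let $\tau:=R/\sqrt K$, and define

$$\ell(b):=\frac{900R}{T\sqrt{1+b/K}}+\frac{\tau}{\sqrt{1+b}},\qquad Q(v,b):=\int_b^\infty\frac{5\ell(t)}t\,dt+\sqrt{\|v\|^2+25\ell(b)^2}.$$

The function $\ell$ is convex and decreasing, and $Q(v,b)>\|v\|$. We do not optimize numerical constants.

**Definition 1 (Surrogate).** A *certificate* for client $i$ at $x$ is a triple $(\varphi,z,b)$, where $b>0$ and $\varphi$ is an affine function with $\varphi\ge f_i$ on the ball of center $z$ and radius $Q(x-z,b)$. Its *cost* is

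$$\varphi(x)+\lambda b+\min\{\lambda,\tau\|\nabla\varphi\|\}.$$

Let $H_i(x)$ be the infimum of $\sum_j\theta_j\,\mathrm{cost}_j$ over finite convex combinations $x=\sum_j\theta_jx_j$ and certificates at the points $x_j$. Put

$$H:=\sum_iH_i,\qquad b_i(x):=\frac{H_i(x)-f_i(x)}\lambda.$$

**Lemma 2.** The function $H_i$ is finite, convex and differentiable. It satisfies $H_i\ge f_i$ and is nondecreasing in $\lambda$. Moreover, with $b=b_i(x)$:

(a) If $\|u\|\le\ell(b)$, then $H_i(x+u)\le H_i(x)+\langle\nabla H_i(x),u\rangle+\lambda b\|u\|^2/\ell(b)^2$.

(b) If $b<1/2$, then $\tau\|\nabla H_i(x)\|\le4\lambda b$.

### 2.2 Sampling by the Norm of the Change

Each client keeps a current point $z_i$ and a snapshot $\hat z_i$, with masses $M_i$ and $\hat M_i$. Mass flows from the snapshot to the current point at a rate set by $b_i(\hat z_i)$. Each client therefore has its own momentum and its own snapshot schedule. Let $\Pi$ denote projection onto $X$.

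**Algorithm 1 (One run).** The input is $x^0\in X$, $G>0$, $T$ and $K$. Set

$$\lambda=\frac G{100K},\qquad\eta=\frac{R^2}{TG},\qquad\gamma=10^6,\qquad N=80T.$$

Initialize $w^0=z_i=\hat z_i=x^0$, $M_i=T$, $\hat M_i=2T$ and $\hat y_i=0$. For $t=0,\dots,N$, perform the following steps, skipping steps 1 and 2 when $t=0$.

1. The master broadcasts $x^t=\Pi(w^{t-1}-\eta g^{t-1})$.
2. Client $i$ sets $\alpha_i=1+b_i(\hat z_i)$. If $\hat M_i-\alpha_i<T$, it declares a *refresh* and sets $\alpha_i=\hat M_i$ instead. It updates
$$z_i\leftarrow\frac{M_iz_i+\alpha_i\hat z_i+x^t}{M_i+\alpha_i+1},\qquad M_i\leftarrow M_i+\alpha_i+1,\qquad\hat M_i\leftarrow\hat M_i-\alpha_i.$$
On a refresh, it then sets $\hat z_i\leftarrow z_i$, $\hat M_i\leftarrow2T$ and $M_i\leftarrow M_i-2T$.
3. Client $i$ sets $\hat y_i=\nabla H_i(\hat z_i)$ if $b_i(\hat z_i)\ge1/2$, and $\hat y_i=0$ otherwise. If $\hat y_i$ has changed, it uploads the change.
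4. Client $i$ forms $\Delta_i=\nabla H_i(z_i)-\hat y_i$. Independently of the other clients, it uploads $\Delta_i/p_i$ with probability $p_i=\min\{1,\gamma\eta\|\Delta_i\|/\tau\}$.
5. The master forms $g^t=\sum_i\hat y_i+\sum_{i\text{ sampled}}\Delta_i/p_i$. If $t\ge1$, it sets $w^t=\Pi(w^{t-1}-\eta g^t)$.

The output is $\bar x=(3Tx^0+\sum_{t=1}^Nx^t)/(83T)$.

Step 4 is the OCS rule with a fixed threshold, applied to the vectors $\Delta_i$.

**Remark 3 (Secure aggregation and stateless clients).** The master needs only sums of uploads. A client's state is a deterministic function of $f_i$ and $x^0,\dots,x^t$. A stateless client can therefore rebuild it if the master rebroadcasts the iterates of the current run.

**Remark 4 (Local computation).** We do not claim that $H_i$ is efficiently computable for general $f_i$. For linear models there is an explicit variant. Let $f_i(x)=\sum_j\psi_j(\langle a_j,x\rangle)$ with each $\psi_j$ convex, and put

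$$\Phi_i(z,\rho)=\sum_j\max_\pm\psi_j\big(\langle a_j,z\rangle\pm\rho\|a_j\|\big).$$

Allow only certificates with constant $\varphi\ge\Phi_i(z,Q(x-z,b))$. Both $\Phi_i$ and $Q$ are jointly convex, and $\Phi_i$ is nondecreasing in $\rho\ge 0$. Hence

$$H_i(x)=\inf_{z,\,b>0}\ \Phi_i\big(z,Q(x-z,b)\big)+\lambda b,$$

which is a convex program in $d+1$ variables. The proofs of Lemma 2 and Theorem 5 apply to this variant with $s_i=0$, $\omega_i(r)=\Phi_i(x^\star,r)-f_i(x^\star)$ and $\Gamma=\sum_i\Phi_i(x^0,R)-f(x^0)$.

## 3 Convergence Guarantees and Lower Bounds

### 3.1 One Method for All Profiles

Fix $x^0\in X$ and let

$$\Gamma:=\sum_i\max_{\|v\|\le R}\big(f_i(x^0+v)-f_i(x^0)\big).$$

The master obtains $\Gamma$ from one aggregated scalar. It enters our bounds only through a logarithm.

**Theorem 5 (Upper bound).** Let $0<\varepsilon\le\Gamma$ and $0<\delta<1$. Put $J=\lceil\log_2(3\Gamma/\varepsilon)\rceil$ and $\Lambda=J\lceil\log_2(J/\delta)\rceil$. A restarted form of Algorithm 1 uses

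$$O(\Lambda T\log 2n)\text{ rounds},\qquad O(\Lambda K\log^22n)\text{ uploads},\qquad O(\Lambda)\text{ extra scalars per client}.$$

For every profile that the problem has, its output satisfies, with probability at least $1-\delta$,

$$f(\hat x)-f^\star\le\max\{\mathcal E(T,K),\varepsilon\}.$$

A hard cap of $\lceil K/T\rceil$ uploads per round can be imposed, using $O(\Lambda T\log^22n)$ rounds.

Below, $\tilde O$ hides these logarithmic factors.

**Remark 6 (Interpretation of Theorem 5).** Plain norm sampling corresponds to the allocation $k=0$. To see this, take $g_i\in\partial f_i(x)$, draw one client with probability proportional to $\|g_i\|$, and move to $\Pi(x-\tau g_i/\|g_i\|)$. Suppose that

$$f(x)-f^\star>\sum_i\big(\omega_i(\tau)+\tau s_i\big).$$

The subgradient inequalities at the points $x^\star+\tau g_i/\|g_i\|$ give $\langle\sum_ig_i,x-x^\star\rangle\ge\tau\sum_i\|g_i\|$. The expected squared distance to $x^\star$ then drops by at least $\tau^2$. So this error level is reached within $K$ uploads in expectation. Theorem 5 competes with every allocation, and also attains the optimal dependence on the number of rounds.

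### 3.2 A Matching Lower Bound

A *$(T,K)$-protocol* is any randomized procedure of the following kind.

- All parties know the profile and the transcript, and have unlimited memory and computing power.
- In each of at most $T$ rounds, the clients simultaneously decide whether to upload an arbitrary string of $d^2$ bits. There are at most $K$ uploads in total.
- Between rounds, the master may adaptively request up to $\sqrt d$ further bits in total, such as norms, losses or sketches.
- The master outputs $\hat x\in X$.

A profile is *paired* if $n$ is even and $\omega_{2j-1}=\omega_{2j}$ for all $j$. The $s_i$ are unrestricted. Some condition of this kind is needed, because a lone client can upload its minimizer.

**Theorem 7 (Lower bound).** Fix a paired profile and $R,T,K$. Let $d$ be sufficiently large, and let $X$ be the ball of radius $R/2$ about the origin. For every $(T,K)$-protocol there is a problem with this profile on which, with probability at least $0.9$,

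$$f(\hat x)-f^\star\ge\max\Big\{\mathcal E(320T,\,320^2K),\ \tfrac12\sum_i\omega_i\Big(\frac R{16T}\Big)\Big\}.$$

**Remark 8 (Interpretation of Theorems 5 and 7).** Formula (3) is the minimax error of each paired profile, up to logarithmic factors in the budgets. Knowing the profile or collecting richer side information can save only such factors.

Letting the clients' data decide who uploads is essential. Take $s_i=0$ and $\omega_i(r)=(r-R/4)_+$ for all $i$, so that $\mathcal E(8,64)=0$. Give one random client the loss $(R/4\pm x_1)_+$ with a random sign, and give the others zero loss. A master that hears only from clients it has picked needs $\Omega(n)$ uploads to find a good point with probability $0.9$.

Theorem 5 is stated in real arithmetic, but the uploads do not exploit unlimited precision (see the end of Appendix B).

### 3.3 How Many Clients Are Needed

**Corollary 9 (The $\sqrt n$ law).** Let $T\ge\sqrt n$.

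(i) With at most $\lceil\sqrt n\rceil$ uploads per round, $\tilde O(T)$ rounds give error at most $\max\{\varepsilon,\sum_i\omega_i(R/(32T))\}$ for every profile.

(ii) For every paired profile and large $d$, any $T$-round protocol with full participation has worst-case error at least $\sum_i\omega_i(R/(32T))$.

(iii) Let $n$ be even, let $d$ be large, and let all $\omega_i$ equal one strictly increasing $\omega$. Guaranteeing error $n\omega(R/T)$ takes $\Omega(T\sqrt n)$ uploads, however many rounds are used.

*Proof.* For (i), apply Theorem 5 with budgets $64T$ and $K=64T\lceil\sqrt n\rceil$. Take $k_i=\lfloor K/n\rfloor\ge1$ in (3).

Part (ii) follows from Theorem 7 with $K=nT$, since $\omega_i(r/2)\le\omega_i(r)/2$.

For (iii), let $K'=320^2K$. By Theorem 7 and Jensen's inequality, the error is at least $n\omega\big(R/\sqrt{K'(1+K'/n)}\big)$. Hence $K'+K'^2/n\ge T^2$, which gives $K'\ge T\sqrt n/2$. ∎

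**Corollary 10 (The two-thirds law).** If $s_i=0$ and $\omega_i(r)=G_ir$, then $\mathcal E(T,K)$ is within a factor $\sqrt2$ of

$$\frac RT\sum_iG_i+R\min_{S\subseteq[n]}\left\{\frac1K\Big(\sum_{i\in S}G_i^{2/3}\Big)^{3/2}+\frac1{\sqrt K}\sum_{i\notin S}G_i\right\}.$$

*Proof.* For the upper bound, take $k_i=\lfloor KG_i^{2/3}/\sum_{j\in S}G_j^{2/3}\rfloor$ on $S$ and $k_i=0$ elsewhere. For the lower bound, let $S=\{i:k_i\ge1\}$. Then $\sum_{i\in S}(1+k_i)\le2K$, and Hölder's inequality applies. ∎

The hard losses for this profile are globally $G_i$-Lipschitz, so the characterization also holds for that standard class. For example, if $G_i\asymp i^{-\beta}$ with $1<\beta<3/2$ and $n\ge2K$, the second term is $\Theta(RK^{1/2-\beta})$. Remark 6 gives only $O(RK^{-1/2})$.

If the $f_i$ are $L_i$-smooth, take $s_i=\|\nabla f_i(x^\star)\|$ and $\omega_i(r)=L_ir^2/2$. For $K\ge2n$, the allocation $k_i=1+\lfloor K\sqrt{L_i}/(2\sum_j\sqrt{L_j})\rfloor$ gives

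$$\mathcal E(T,K)\le \frac{R^2\sum_iL_i}{T^2}+\frac{2R^2\big(\sum_i\sqrt{L_i}\big)^2}{K^2}.$$

The same method thus also recovers accelerated variance-reduced rates.

## 4 Related Work

### 4.1 Client Sampling and Communication Complexity

The participation model and the rule in step 4 come from Chen et al. (2022), who build on importance sampling for stochastic optimization, including Zhao and Zhang (2015). Their conjecture concerns the validation accuracy of OCS in neural network experiments. Corollary 9 is a convex minimax counterpart for a different algorithm, and does not prove that empirical statement.

Arjevani and Shamir (2015) bound the number of rounds under a structural assumption on the algorithm. Woodworth and Srebro (2016) determine the gradient and proximal query complexity of finite sums with a common known Lipschitz or smoothness constant. The factor $\sqrt n$ already appears in their bounds, and our use of pairs of clients on orthogonal chains comes from their construction. We handle arbitrary messages by replacing the chains with pointer chasing, analyzed in the style of Nisan and Wigderson (1993). We then fit the chain lengths to an arbitrary profile.

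Recent work treats other settings, including intermittent communication under interpolation (Novoselov et al., 2026) and capped participation under Hessian similarity (Wang, 2026).

### 4.2 Importance Sampling and Universal Methods

Algorithm 1 draws on several known ideas:

- the pull toward a snapshot in Katyusha (Allen-Zhu, 2017);
- separate query points for separate components (Lan and Zhou, 2018);
- sampling from a difference (Carmon et al., 2019);
- optimistic gradient steps (Rakhlin and Sridharan, 2013).

With known constants, square-root sampling appears in Allen-Zhu et al. (2016) and Wang and Zhang (2022). Optimizing the accelerated bound of Qu and Richtárik (2016) over the probabilities gives a two-thirds power rule that depends on the solution. Zhao et al. (2022) learn sampling probabilities online for smooth problems.

Guarantees in terms of growth at the optimum are classical for the normalized subgradient method (see Grimmer, 2019), and Remark 6 randomizes that argument. Universal methods adapt to unknown regularity of one function (Nesterov, 2015), of a heterogeneous sum (Grimmer, 2022), or of a federated objective (Wang et al., 2026). To our knowledge, no earlier result determines the joint round and upload complexity for general client profiles or attains it adaptively.

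## 5 Conclusion and Future Work

We have characterized the rounds and uploads needed in convex FL through the allocation problem (3). A common price and norm-based participation suffice to attain the best allocation without knowing it. Three questions remain:

- Can the same guarantee be achieved with polynomially many local subgradient or proximal calls for general convex losses?
- Which of the logarithmic factors are necessary?
- What replaces (3) when local gradients are noisy or clients are only intermittently available?

## References

- Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.
- Z. Allen-Zhu, Z. Qu, P. Richtárik, Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. ICML, 2016.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. NeurIPS, 2019.
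- W. Chen, S. Horváth, P. Richtárik. Optimal client sampling for federated learning. TMLR, 2022. arXiv:2010.13723.
- B. Grimmer. Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. SIAM J. Optim., 2019.
- B. Grimmer. On optimal universal first-order methods for minimizing heterogeneous sums. arXiv:2208.08549, 2022.
- G. Lan, Y. Zhou. An optimal randomized incremental gradient method. Math. Program., 2018.
- Y. Nesterov. Universal gradient methods for convex optimization problems. Math. Program., 2015.
- N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.
- K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.
- Z. Qu, P. Richtárik. Coordinate descent with arbitrary sampling I: Algorithms and complexity. Optim. Methods Softw., 2016.
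- A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. NeurIPS, 2013.
- N. Wang, S. Zhang. A gradient complexity analysis for minimizing the sum of strongly convex functions with varying condition numbers. Preprint, 2022.
- R. Wang. Hessian-similar optimization with capped participation: Lower bounds and virtual masters. arXiv:2610.33835, 2026.
- Z. Wang, A. Dadras, A. Yurtsever. Adaptive federated optimization across smooth and nonsmooth regimes. arXiv:2610.39716, 2026.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- B. Zhao, B. Lyu, M. Kolar. L-SVRG and L-Katyusha with adaptive sampling. arXiv:2201.13387, 2022.
- P. Zhao, T. Zhang. Stochastic optimization with importance sampling for regularized loss minimization. ICML, 2015.

## A Proof of Lemma 2

**Moving a certificate.** We first show that if $b>0$ and $\|u\|\le\ell(b)$, then for every $v$ there are $b_\pm\in(0,2b]$ with

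$$Q(v\pm u,b_\pm)\le Q(v,b),\qquad b_++b_-\le2b+\frac{b\|u\|^2}{\ell(b)^2}.\tag{4}$$

A certificate $(\varphi,z,b)$ at $x$ then gives certificates $(\varphi,z,b_\pm)$ at $x\pm u$.

Put $L(s)=5\ell(e^s)$. This is a positive combination of functions of the form $(1+e^{s-s_0})^{-1/2}$. Therefore $-L/2\le L'\le0$ and $L''\le L/4$. Let

$$q(v,s)=Q(v,e^s)=\int_s^\infty L+\sqrt{\|v\|^2+L(s)^2}.$$

Then $\|\nabla_vq\|\le1$ and $\kappa:=-\partial_sq\ge L$. The second derivative of $q$ in direction $(u,\theta)$ is at most

$$-L'\theta^2+\frac{\|u\|^2+\theta^2(L'^2+L^2/4)}L\le\frac{\|u\|^2}L+L\theta^2.$$

The function $L$ changes by less than a factor $2$ over a unit interval. For $|\theta|\le1$, Taylor's theorem at $s=\log b$ gives

$$q(v\pm u,s+\theta)\le q(v,s)\pm\langle\nabla_vq,u\rangle-\kappa\theta+\frac{\|u\|^2}L+L\theta^2.$$

Let $a=\|u\|/L\le1/5$ and $\theta_\pm=\pm\langle\nabla_vq,u\rangle/\kappa+5a^2$. Then $|\theta_\pm|\le2a$, and the increment of $q$ is at most $-5La^2+La^2+4La^2=0$. Set $b_\pm=be^{\theta_\pm}\le2b$. Since $e^\theta\le1+\theta+\theta^2$ for $|\theta|\le1$, we get $b_++b_-\le2b+18ba^2$. This proves (4).

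**Basic properties.** Certificates exist at every point, since $\varphi$ can be a large constant. Because $Q(x-z,b)>\|x-z\|$, a certificate at $x$ has $\varphi(x)\ge f_i(x)$. Convexity of $f_i$ now gives $f_i\le H_i<\infty$. Convexity of $H_i$ and monotonicity in $\lambda$ follow from the definition.

Fix $x$, write $b=b_i(x)$, and let $\epsilon>0$. Choose a convex combination of certificates $(\varphi_j,z_j,\beta_j)$ at points $x_j$, with mean $x$ and cost at most $H_i(x)+\lambda\epsilon$. Since $\sum_j\theta_j\varphi_j(x_j)\ge f_i(x)$,

$$\sum_j\theta_j\big(\lambda\beta_j+\min\{\lambda,\tau\|\nabla\varphi_j\|\}\big)\le\lambda(b+\epsilon).\tag{5}$$

**Part (a).** By Jensen's inequality, $\bar\ell:=\sum_j\theta_j\ell(\beta_j)\ge\ell(b+\epsilon)$. For $\|u\|\le\ell(b+\epsilon)$, move each $x_j$ by $\pm u\,\ell(\beta_j)/\bar\ell$. The mean moves by $\pm u$, so (4) and (5) give

$$H_i(x+u)+H_i(x-u)\le2H_i(x)+2\lambda\epsilon+\frac{\lambda(b+\epsilon)\|u\|^2}{\ell(b+\epsilon)^2}.$$

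Let $\epsilon\to0$, using continuity of $H_i$ when $\|u\|=\ell(b)$. Any subgradient $y$ at $x$ satisfies $H_i(x-u)\ge H_i(x)-\langle y,u\rangle$. Hence

$$0\le H_i(x+u)-H_i(x)-\langle y,u\rangle\le\frac{\lambda b\|u\|^2}{\ell(b)^2}.$$

This proves differentiability and (a).

**Part (b).** Take $\epsilon$ with $b+\epsilon\le1/2$. By (5), the indices with $\beta_j\le1$ and $\tau\|\nabla\varphi_j\|\le\lambda$ have total weight $\theta\ge1/2$. Given $\|u\|\le\tau/4$, move only these points, each by $u/\theta$. This is allowed because $\|u/\theta\|\le\tau/2\le\ell(\beta_j)$.

The cost of each moved certificate grows by at most $\lambda\beta_j+\tau\|\nabla\varphi_j\|/2$. By (5), and letting $\epsilon\to0$, we obtain $H_i(x+u)\le H_i(x)+\lambda b$. Convexity gives $(\tau/4)\|\nabla H_i(x)\|\le\lambda b$. ∎

## B Proof of Theorem 5

### B.1 One Run Halves the Error

**Lemma 11.** There is an absolute constant $C_0$ with the following property. Suppose that $H(x^0)-f^\star\le G$ and $H(x^\star)-f^\star\le G/20$. Then, with probability at least $1/2$, Algorithm 1 makes at most $C_0K$ uploads and returns $\bar x$ with $H(\bar x)-f^\star\le G/2$.

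*Proof.* A superscript $t$ denotes a value at the end of round $t$. Let

$$D_i(z,z')=H_i(z)-H_i(z')-\langle\nabla H_i(z'),z-z'\rangle\ge0.$$

Bound $H_i(z+u)$ above by Lemma 2(a), and below by the tangent plane at $z'$. This gives

$$\langle\nabla H_i(z')-\nabla H_i(z),u\rangle\le D_i(z,z')+\frac{\lambda b_i(z)\|u\|^2}{\ell(b_i(z))^2}\qquad\text{if }\|u\|\le\ell(b_i(z)).\tag{6}$$

**Step 1: the potential.** Define

$$P^t=\sum_i\big[M_i^tH_i(z_i^t)+\hat M_i^tH_i(\hat z_i^t)\big]-(3T+t)f^\star.$$

The updates ensure that $M_i^t,\hat M_i^t\ge T$ and $M_i^t+\hat M_i^t=3T+t$. They also ensure, for every $i$,

$$M_i^tz_i^t+\hat M_i^t\hat z_i^t=3Tx^0+\sum_{j=1}^tx^j=:(3T+t)\bar x^t.$$

By convexity, $P^t\ge(3T+t)(H(\bar x^t)-f^\star)$.

Optimality of $x^\star$ provides $g_i^\star\in\partial f_i(x^\star)$ with $\langle\sum_ig_i^\star,\bar x^t-x^\star\rangle\ge0$. Insert $H_i(z)\ge f_i(x^\star)+\langle g_i^\star,z-x^\star\rangle+\lambda b_i(z)$ into $P^t$ to obtain

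$$P^t\ge T\lambda\sum_i\big(b_i(z_i^t)+b_i(\hat z_i^t)\big).\tag{7}$$

Put $Y^t=\sum_i\nabla H_i(z_i^t)$ and $B^0=0$. For $t\ge1$, put

$$A^t=\sum_iD_i(z_i^{t-1},z_i^t),\qquad B^t=\sum_i\alpha_i^tD_i(\hat z_i^{t-1},z_i^t).$$

Expand $H_i(z_i^{t-1})$ and $H_i(\hat z_i^{t-1})$ around $z_i^t$. The averaging in step 2 changes the $i$th bracket of the potential by exactly

$$H_i(z_i^t)+\langle\nabla H_i(z_i^t),x^t-z_i^t\rangle-M_i^{t-1}D_i(z_i^{t-1},z_i^t)-\alpha_i^tD_i(\hat z_i^{t-1},z_i^t).$$

The subsequent split of mass at a refresh does not change the bracket. By convexity,

$$P^t-P^{t-1}\le G/20+\langle Y^t,x^t-x^\star\rangle-TA^t-B^t.\tag{8}$$

**Step 2: the master's update.** Let $\xi^t=g^t-Y^t$, $e^t=x^t-w^t$ and $V^t=\|w^t-x^\star\|^2/(2\eta)$. Add the projection inequality for $w^t$, tested at $x^\star$, to the one for $x^t$, tested at $w^t$. This gives

$$\langle g^t,x^t-x^\star\rangle\le V^{t-1}-V^t+\langle g^t-g^{t-1},e^t\rangle-\frac{\|e^t\|^2}{2\eta}.\tag{9}$$

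Suppose that $P^{t-1}\le40TG$. By (7), $\sum_ib_i(z_i^{t-1})\le4000K$, so $\ell(b_i(z_i^{t-1}))\ge14R/T$ for every $i$. Since $\|e^t\|\le R$, we may apply (6) with $u=e^t/T$. Summing over $i$,

$$\langle Y^t-Y^{t-1},e^t\rangle\le TA^t+\frac{40TG\|e^t\|^2}{196R^2}\le TA^t+\frac{\|e^t\|^2}{4\eta}.$$

Young's inequality gives

$$\langle\xi^t-\xi^{t-1},e^t\rangle\le2\eta\big(\|\xi^t\|^2+\|\xi^{t-1}\|^2\big)+\frac{\|e^t\|^2}{4\eta}.$$

Combining these with (8) and (9), whenever $P^{t-1}\le40TG$ we have

$$P^t+V^t+B^t\le P^{t-1}+V^{t-1}+\frac G{20}-\langle\xi^t,x^t-x^\star\rangle+2\eta\big(\|\xi^t\|^2+\|\xi^{t-1}\|^2\big).\tag{10}$$

**Step 3: variance and sampled uploads.** Let $W^t=\tau\sum_i\|\Delta_i^t\|$. Consider a client that does not refresh in round $t\ge1$, and write $b=b_i(\hat z_i^t)$. Apply (6) with $z=\hat z_i^t$, $z'=z_i^t$ and $\|u\|=\tau/(1+b)$. Since $\ell(b)\ge\tau/\sqrt{1+b}$ and $\alpha_i^t=1+b$,

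$$\tau\|\nabla H_i(z_i^t)-\nabla H_i(\hat z_i^t)\|\le\alpha_i^tD_i(\hat z_i^{t-1},z_i^t)+\lambda b.$$

At a refresh, and at $t=0$, the left side is zero. In all cases, Lemma 2(b) gives $\tau\|\nabla H_i(\hat z_i^t)-\hat y_i^t\|\le4\lambda b_i(\hat z_i^t)$. With (7), this yields

$$W^t\le B^t+5P^t/T.\tag{11}$$

Let $\mathbb E_t$ denote expectation over the coins of round $t$, given the past. The quantities $x^t,P^t,B^t,W^t$ are determined before these coins are tossed. By independence and the choice of $p_i$,

$$\mathbb E_t\xi^t=0,\qquad\eta\,\mathbb E_t\|\xi^t\|^2\le\frac{W^t}\gamma,\qquad\sum_ip_i^t\le\frac{\gamma KW^t}{TG}.\tag{12}$$

**Step 4: stopping.** Let $\sigma$ be the first $t\le N$ with $P^t>40TG$, or $N$ if there is none. Put $Z=P^\sigma+\sum_{t\le\sigma}B^t$. It has finite expectation because there are finitely many coin outcomes. By (11),

$$\sum_{t=0}^\sigma W^t\le5Z+16000TG.\tag{13}$$

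Sum (10) up to $\sigma$ and take expectations. Since $P^0\le3TG$, $V^0\le TG/2$ and $NG/20=4TG$,

$$\mathbb EZ\le7.5TG+\frac4\gamma\big(5\,\mathbb EZ+16000TG\big).$$

Hence $\mathbb EZ\le8TG$. By Markov's inequality, with probability at least $4/5$ we have $P^t\le40TG$ for all $t\le N$. On this event, $H(\bar x)-f^\star\le40G/83<G/2$.

**Step 5: counting uploads.** By (12) and (13), the expected number of uploads in step 4 up to time $\sigma$ is $O(K)$. With probability at least $4/5$, this number is at most five times its expectation.

Call a snapshot *heavy* if its value $b=b_i(\hat z_i)$ is at least $1/2$. An upload in step 3 occurs only when a heavy snapshot is created or replaced. If a heavy snapshot is replaced after $E$ rounds, then $E(1+b)>T$, and so $Eb>T/3$.

On the event from Step 4, (7) gives $\sum_ib_i(\hat z_i^t)\le4000K$ at all times. Thus at most $3N\cdot4000K/T=O(K)$ heavy snapshots are replaced, and at most $8000K$ remain at the end. Both events hold together with probability at least $3/5$. ∎

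### B.2 Restarts

We use the identity $\int_b^\infty dt/(t\sqrt{1+t})=2\operatorname{arsinh}(b^{-1/2})$. It shows that there is an absolute constant $C_1\ge2$ such that, for every integer $k\ge0$,

$$Q(0,k+K/n)\le C_1\log(2n)\Big(\frac RT+\frac{R}{\sqrt{K(1+k)}}\Big).\tag{14}$$

Let $\nu=\lceil50C_1\log2n\rceil$. From now on, define the surrogates and run Algorithm 1 with $T'=\nu T$ and $K'=\nu^2K$ in place of $T$ and $K$.

Let $k$ attain the minimum in (3), and let $r_i\le2R$ be the argument of $\omega_i$ there. By (14), $Q(0,k_i+K'/n)\le r_i/50$. By (2), we obtain a certificate at $x^\star$ by taking center $x^\star$, parameter $b=k_i+K'/n$, and

$$\varphi(x)=f_i(x^\star)+\langle c_i,x-x^\star\rangle+\omega_i(r_i/50).$$

The last term of its cost is at most $\lambda k_i$ if $k_i\ge1$, and at most $Rs_i/(50\sqrt K)$ if $k_i=0$. Also $\omega_i(r_i/50)\le\omega_i(r_i)/50$. Summing over clients,

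$$H(x^\star)-f^\star\le\frac{\mathcal E(T,K)}{50}+3\lambda K'\le\frac G{20}\qquad\text{whenever }G\ge\mathcal E(T,K).\tag{15}$$

At $x^0$, use constant certificates with center $x^0$ and $b=K'/n$. Their radius is at most $R$, so $H(x^0)\le f(x^0)+\Gamma+G/100$. Convexity gives $f(x^0)-f^\star\le f(2x^0-x^\star)-f(x^0)\le\Gamma$. Therefore $H(x^0)-f^\star\le G$ for $G=3\Gamma$.

The method has stages $j=0,\dots,J-1$, with $G_j=3\Gamma2^{-j}$. Stage $j$ makes $\lceil\log_2(J/\delta)\rceil$ independent runs from the current point with $G=G_j$. It abandons any run that would exceed $C_0K'$ uploads. Among the outputs and the current point, it keeps the one with the least value of $H$. Evaluating a candidate takes one aggregated scalar.

Lowering $\lambda$ does not increase $H$, so the surrogate value of the current point never increases. By Lemma 11, (15) and a union bound, with probability at least $1-\delta$ every stage with $G_j\ge\mathcal E(T,K)$ ends with $H-f^\star\le G_{j+1}$. Since $f\le H$ and $G_J\le\varepsilon$, the error bound follows.

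There are $\Lambda$ runs, which gives the stated costs. For the hard cap $m=\lceil K/T\rceil$, split each round with $u>m$ uploads into $\lceil u/m\rceil$ rounds. This adds $O(\Lambda K'/m)$ rounds. ∎

**Precision.** The bound $\mathbb EZ\le8TG$ has enough slack to absorb an extra error of norm $10^{-4}G/R$ in each $g^t$. While $P^t\le40TG$, all local gradients used have norm $O(T\Gamma/R)$. This follows from Lemma 2(a) with $\|u\|=R/T$, because $|f_i-f_i(x^0)|\le\Gamma$ on $X$ and $f_i\ge f_i(x^0)-2\Gamma$ within distance $2R$ of $x^0$. So $O(\log(ndT\Gamma/\varepsilon))$ bits per uploaded coordinate suffice.

## C Proof of Theorem 7

### C.1 Chains That Few Uploads Cannot Follow

We use finitely many *chains*. Each has a length $k\ge1$ and a height $h>0$, both independent of $d$. Their total length is at most $T+2K$. A chain of length $k$ occupies its own coordinate blocks $x_1,\dots,x_k\in\mathbb R^q$, where $q=\lfloor d/(T+2K)\rfloor$.

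Fix $\zeta>0$ with $\zeta\le\min\{1/(8k),h^2/(8R^2)\}$ for all chains. By Hoeffding's inequality for random sign vectors, there is a set $\mathcal A$ of $\lfloor e^{\zeta^2q/8}\rfloor$ unit vectors whose pairwise inner products lie in $[-\zeta,\zeta]$.

For each chain, draw independent uniformly random maps $\pi_1,\dots,\pi_k:\mathcal A\to\mathcal A$. Fix $v_0\in\mathcal A$ and set $v_j=\pi_j(v_{j-1})$. The chain has an *odd side* and an *even side*, which hold the maps with odd and even index respectively. Each client belongs to at most one side of one chain, and its loss is determined by that side's maps. Unassigned clients have zero loss.

Call a chain *starved* if its clients upload in fewer than $k$ rounds.

**Lemma 12.** With probability tending to one as $d\to\infty$, uniformly over $(T,K)$-protocols, every starved chain satisfies $\langle v_k,\hat x_k\rangle\le h/4$.

*Proof.* Fix the protocol's coins. A *pattern* specifies all the side-information bits and the set of uploaders in each round. There are at most $2^{\sqrt d+1+nT}$ patterns.

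For a pattern with at most $K$ uploads, consider the modified protocol in which those bits and uploaders are imposed. The designated clients and the master act as they would on the resulting transcript, with fixed defaults where their action is undefined. The real execution coincides with the modified protocol for its own pattern. By a union bound, it suffices to prove a failure probability $e^{-\Omega(d)}$ for one pattern and one chain that it starves.

We augment the transcript by revealing $v_1,v_2,\dots$ in order. Suppose that $v_1,\dots,v_j$ have been revealed at the start of a round. List the uploads of the side holding $\pi_{j+1}$ last, as a single message. If that side uploads, append $v_{j+1}$ to its message.

At most $k-1$ vertices are revealed this way. At the end, let the appropriate sides reveal further vertices until exactly $k-1$ are known. The augmented transcript has at most $M=Kd^2+kd$ bits. Each message depends only on one side's maps and on earlier messages. Hence the sides' inputs remain independent conditionally on any prefix.

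Consider a prefix in which exactly $v_1,\dots,v_j$ have been revealed. Let $\epsilon_j$ be the expected total variation distance between the conditional law of $v_{j+1}$ and the uniform law. The holder of $\pi_{j+1}$ is silent between these prefixes, so $\epsilon_j$ does not depend on which one is chosen. Clearly $\epsilon_0=0$.

For $j\le k-2$, let $\mathcal T$ be the prefix just before the message revealing $v_{j+1}$. Let $t_v$ be the distance from uniform of the law of $\pi_{j+2}(v)$ given $\mathcal T$. The values of $\pi_{j+2}$ are independent, so their mutual informations satisfy

$$\sum_{v\in\mathcal A}I(\pi_{j+2}(v);\mathcal T)\le M.$$

Pinsker's and Jensen's inequalities give $\mathbb E\big[|\mathcal A|^{-1}\sum_vt_v\big]\le\sqrt{M/|\mathcal A|}$. Given $\mathcal T$, the next message is independent of $\pi_{j+2}$. Therefore

$$\epsilon_{j+1}=\mathbb E\,t_{v_{j+1}}\le\epsilon_j+\sqrt{M/|\mathcal A|}.$$

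Thus, given the full transcript, $v_k$ is within $k\sqrt{M/|\mathcal A|}=e^{-\Omega(d)}$ of uniform on average.

Finally, suppose that $m$ vectors $v\in\mathcal A$ satisfy $\langle v,\hat x_k\rangle>h/4$. Summing them and using $\|\hat x_k\|\le R/2$ gives $(mh/4)^2\le(R^2/4)(m+m^2\zeta)$. Hence $m\le8R^2/h^2$. The probability that $v_k$ is one of these vectors is $e^{-\Omega(d)}$. ∎

### C.2 Convex Losses on a Chain

For a chain of length $k$ and a target $r>0$, take $h=4r\sqrt k$. Define $e_1(x)=(h-\langle v_1,x_1\rangle)_+$ and

$$e_j(x)=\max_{v\in\mathcal A}\big(\langle v,x_{j-1}\rangle-\langle\pi_j(v),x_j\rangle-2\zeta h\big)_+\qquad(2\le j\le k).$$

Let $D_{\rm odd}=(\frac12\sum_{j\text{ odd}}e_j^2)^{1/2}$, and define $D_{\rm even}$ likewise. Each $e_j$ is nonnegative, convex and $\sqrt2$-Lipschitz. Terms of the same parity use disjoint blocks. So $D_{\rm odd}$ and $D_{\rm even}$ are convex and $1$-Lipschitz.

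Both vanish at the point with blocks $x_j^\star=hv_j$. Indeed, for $v=v_{j-1}$ the two inner products cancel. For any other $v$, the first is at most $\zeta h$ and the second is at least $-\zeta h$.

Assign a set of client pairs to the chain. In a pair with common function $\omega$, one client gets $\omega\circ D_{\rm odd}$ and the other gets $\omega\circ D_{\rm even}$. These losses are convex and nonnegative, vanish at $x^\star$, and satisfy (2) with $c_i=0$. The chain contributes $16k^2r^2$ to $\|x^\star\|^2$. Thus $x^\star\in X$ and $f^\star=0$, provided that

$$\sum_{\text{chains}}k^2r^2\le R^2/64.\tag{16}$$

If $\langle v_k,x_k\rangle\le h/4$, telescoping along the path gives $\sum_je_j(x)\ge h-2k\zeta h-h/4\ge h/2$. By Cauchy–Schwarz, $\max\{D_{\rm odd}(x),D_{\rm even}(x)\}\ge r$. On the event of Lemma 12, therefore,

$$\text{each starved chain contributes at least }\sum_{\text{its pairs}}\omega(r)\text{ to the error.}\tag{17}$$

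### C.3 Three Hard Distributions

**Too few rounds.** Assign all pairs to one chain with $k=T+1$ and $r=R/(16T)$. Condition (16) holds, and the chain is always starved. By (17), the error is at least

$$E_1:=\tfrac12\sum_i\omega_i\Big(\frac R{16T}\Big).$$

**Too few uploads for the functions $\omega_i$.** Let

$$U:=\min_{\substack{k\in\mathbb N_0^n\\\sum_ik_i\le K}}\sum_i\omega_i\Big(\frac\tau{32\sqrt{1+k_i}}\Big),\qquad\mu:=\frac U{8K}.$$

We force error $U/8$, so we may assume $U>0$. The *demand* $\kappa$ of a pair is the largest integer $k\ge1$ with $\omega(\tau/(16\sqrt k))\ge\mu k$, or zero if there is none.

Give each pair with positive demand its own chain of length $\kappa$. Every other pair has $\omega(\tau/16)<\mu$. Group these pairs greedily so that the values $\omega(\tau/16)$ in each group sum to a number in $[\mu,2\mu)$, leaving a remainder with sum below $\mu$. Give each group a chain of length one.

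We claim that the total length is at least $2K$. Suppose it is at most $2K-1$. Allocate $k_i=\lfloor\kappa/4\rfloor$ to each client whose pair has demand $\kappa$. Then $\sum_ik_i\le K$ and $4(1+k_i)\ge1+\kappa$. The client's term in the definition of $U$ is at most $\omega(\tau/(16\sqrt{1+\kappa}))$. When $\kappa\ge1$, maximality of $\kappa$ bounds this by $\mu(1+\kappa)\le2\mu\kappa$. Counting both members of each pair,

$$U\le2\big(2\mu(2K-1)+\mu\big)<8\mu K=U,$$

a contradiction.

Shorten or discard chains until the total length is exactly $2K$. Give a chain of length $k$ the target $r=\tau/(16\sqrt k)$. Then $\sum k^2r^2=R^2/128$, so (16) holds. By (17), a starved chain of length $k$ contributes at least $\mu k$. This includes shortened chains, since $\omega$ is nondecreasing.

The chains that are not starved have total length at most $K$. The error is therefore at least $E_2:=\mu K=U/8$.

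**Too few uploads for the slopes $s_i$.** Let $S$ be the sum of all but the $2K$ largest $s_i$. We force error $\tau S/32$, so we may assume $S>0$. Put $a=S/(4K)$.

There are $2K$ disjoint groups of clients with $\sum s_i\ge a$ in each group. If the $2K$ largest values are all at least $a$, take singletons. Otherwise all remaining values are below $a$. Greedy grouping with sums in $[a,2a)$ then produces at least $2K$ groups.

Make each group the odd side of a chain of length one and height $\tau/4$. Give its clients the losses $-s_i'\langle v_1,x_1\rangle$, where $0\le s_i'\le s_i$ and the $s_i'$ sum to $a$ over the group. These linear losses satisfy (2), and $f^\star=-aR\sqrt{2K}/2$.

At least $K$ chains are starved; choose exactly $K$ of them. On the event of Lemma 12, their inner products $\langle v_1,\hat x_1\rangle$ sum to at most $K\tau/16$. By Cauchy–Schwarz, the inner products of the other $K$ chains sum to at most $R\sqrt K/2$. The error is at least

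$$aR\sqrt K\Big(\frac1{\sqrt2}-\frac12-\frac1{16}\Big)\ge\frac{aR\sqrt K}8=\frac{\tau S}{32}=:E_3.$$

### C.4 Combining the Bounds

Take an allocation attaining $U$, and add one to each of the (at most) $2K$ clients with the largest $s_i$. The total is at most $3K$, so this allocation is admissible for $\mathcal E(320T,320^2K)$.

Convexity and $\omega_i(0)=0$ give $\omega_i(\alpha r+\beta r')\le\alpha\omega_i(r)+\beta\omega_i(r')$ whenever $\alpha,\beta\ge0$ and $\alpha+\beta\le1$. Hence

$$\mathcal E(320T,320^2K)\le\frac{16\cdot2E_1+32\cdot8E_2+32E_3}{320}\le\max\{E_1,E_2,E_3\}.$$

Use the distribution that attains this maximum. By Lemma 12, for large $d$ the error is at least $\max\{E_1,E_2,E_3\}$ with probability at least $0.9$ over the maps and the protocol's coins. By averaging, the same holds for some fixed choice of the maps. ∎
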